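# Rounds versus Message Size in Collective Entity Matching

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rastogi, Dalvi and Garofalakis scale a collective entity matcher by running it on neighborhoods of the data and passing messages between them. We determine how many parallel rounds any richer kind of message can save. Suppose that there are $m$ candidate pairs, of which at most $h\le m/2$ are matched, so that the answer takes $B=\log\sum_{i\le h}\binom mi$ bits to describe. Each neighborhood has unlimited computing power and broadcasts $L=m^\gamma$ bits per round, where $\gamma\ge10$. We prove that a sound scheme with the recall of simple message passing needs $(1-O(1/\gamma))B/\log L-1$ rounds in the worst case, even for supermodular matchers. Two new schemes, with exponential local computation, show that this is tight, including the leading constant. The first works for all well-behaved matchers. The second is complete for supermodular matchers whose scores are sums of local terms, and it meets the bound at the precision of our hard instances, $O(B/\gamma)$ bits.

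## 1. INTRODUCTION

In *collective entity matching*, the decision that two references denote the same object serves as evidence for other such decisions. The best matchers of this kind are too slow to run on a large data set. Rastogi, Dalvi and Garofalakis [15] therefore cover the entities by $n$ *neighborhoods* of size at most $k$ and run the matcher on each. In their *simple message passing* scheme (SMP), neighborhoods exchange the matches they have found. In their *maximal message passing* scheme (MMP), they also exchange groups of pairs that must be decided together. Both schemes run in parallel as a sequence of MapReduce rounds. The following example shows why this sequence can be long.

EXAMPLE 1. *A bibliography spans $r$ years. Each year has $w$ pairs of similar author references, of which $c$ are matches. Citation data determine the matches of a year from those of the previous year. One database holds this data for the odd years and another holds it for the even years. Under SMP the two databases take turns, and each round settles one year.*

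A database need not wait for its turn. It could report what it would conclude under various hypotheses, or send scores, or send a compressed summary of its data. MMP is a first step in this direction. We ask where the direction ends.

ROUND COMPLEXITY PROBLEM: Every neighborhood may send an arbitrary message of $L$ bits in each round. How many rounds are needed to find the matches that SMP finds, or all the matches of a global run, without reporting any other pair?

The analysis in [15] bounds the number of runs of SMP, and hence its rounds, by $O(k^2n)$. It gives no lower bound. For supermodular matchers the problem is a distributed form of submodular minimization over $m$ variables. The round lower bounds we know for that problem either restrict the algorithm to value queries [6, 7] or apply only below about $m^2$ bits of communication [1]. Appendix B discusses this work.

**Our Contributions.** We show that, in the worst case, the number of rounds is essentially the length $B$ of the answer divided by $\log L$.

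1. *A lower bound for all message formats:* For $L\ge m$, we construct instances on which SMP is complete after $r=\lfloor B/\log(800m^7L)\rfloor$ rounds, and no scheme, even a randomized one, saves a single round. The matcher is well-behaved and supermodular, and its scores have $O(r\log m)$ bits.

2. *A matching scheme for well-behaved matchers:* With *conditional messages* and unlimited local computation, the output of SMP can always be found in about $B/\log L$ rounds, once $L$ is a large power of $m$.

3. *A matching complete scheme:* For supermodular scores that are sums of local terms and have $b$ bits, the global output can be found in about $(B+b)/\log L$ rounds, under the same conditions and for $n,b\le m$.

Thus the $O(k^2n)$ rounds of [15] can be improved by a factor of order $\log L$, and in general by no more.

## 2. OVERVIEW

This section explains both directions on Example 1 and then states the main result. Sections 3–5 give the formal development. All logarithms are to base 2.

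### 2.1 Why Long Messages Save Little

A year in Example 1 has $\binom wc$ possible outcomes. The citation data form a table that maps each outcome to an outcome for the next year. If this table is random and much larger than $L$, its holder cannot say anything useful about the relevant entry before learning which entry that is. A year therefore costs a full round, although it accounts for only about $\log L$ bits of the answer.

It remains to express arbitrary tables by a supermodular matcher. This is possible because sets of the same size are incomparable, so monotonicity places no constraint on what they imply.

### 2.2 Why They Save Something

A database could send its conclusions for every hypothesis consisting of a few new matches. With polynomial $L$, this looks only a constant number of matches ahead, since nobody knows which pairs will be needed next.

Our schemes instead keep a public list of the answers not yet refuted. Every wrong answer is refuted by one of a *few* local facts, namely those in a proof of the right answer. A neighborhood does not know which of its facts belong to this proof. It simply sends facts until none of its remaining ones refutes much of the list. At that point the facts of the proof cannot refute much of the list either, so the list must have become short.

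### 2.3 Main Result

Let $B=B(m,h)=\log\sum_{i\le h}\binom mi$. A set of matches is *sound* if it is contained in the output of the matcher on the whole data set. Its *completeness* is the fraction of that output it contains.

THEOREM 1. *Let $1\le h\le m/2$ and $L=m^\gamma$ with $\gamma\ge10$. Consider instances with at most $m$ candidate pairs, at most $m$ neighborhoods, and at most $h$ matches in the global output. With $L$-bit messages and unlimited local computation, each of the following tasks has worst-case round complexity*

$$\bigl(1\pm O(1/\gamma)\bigr)\frac{B}{\log L}\pm O(1).$$

1. *For a well-behaved matcher, find a sound set that contains the output of* SMP.
2. *For a decomposable supermodular matcher with $\lceil 3B/\gamma\rceil$-bit scores, find the global output.*

*The upper bounds are deterministic. The lower bounds hold for randomized schemes that succeed with probability $2/3$.*

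## 3. THE MODEL

### 3.1 Matchers

Let $E$ be the set of entities and $C_1,\dots,C_n$ a cover of $E$ by neighborhoods. Let $V$ be the set of *candidate pairs*, the only pairs that can be matched. We write $V(C)$ for the candidate pairs inside $C\subseteq E$, and assume that each candidate pair lies inside some neighborhood.

We recall the notions of [15]. A matcher $\mathcal E$ takes a set $C$ of entities together with positive and negative evidence, and returns a subset of $V(C)$. Evidence outside $V(C)$ is ignored. We write $\mathcal E(C,M)$ for the output under positive evidence $M$, and $\mathcal E(E)$ for the global output without evidence.

The matcher is *well-behaved* if it has two properties. First, its output does not change when it is fed back as positive evidence. Second, its output grows with the entities and the positive evidence, and shrinks with the negative evidence.

SMP repeatedly adds $\mathcal E(C_i,M)$ to the current set $M$, starting from $\emptyset$. For a well-behaved matcher it returns the least set $M^*$ with $\mathcal E(C_i,M^*)\subseteq M^*$ for all $i$, and this set is sound [15].

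A probabilistic matcher gives each set $S$ a probability proportional to $\exp F(S)$, where the *score* $F$ depends on the entities. It returns a largest maximizer of $F$ consistent with the evidence. It is *supermodular* if

$$F(S\cup T)+F(S\cap T)\ge F(S)+F(T)\quad\text{for all }S,T.$$

The maximizers are then closed under union, so the output contains all of them.

DEFINITION 1 (DECOMPOSABLE MATCHER). *A supermodular matcher is decomposable with $b$-bit scores if its score on $E$ is $F=f_1+\dots+f_n$, where each $f_i$ is an integer-valued supermodular function of $S\cap V(C_i)$ with $f_i(\emptyset)=0$, and $\sum_i\max_S|f_i(S)|\le2^b$.*

A Markov Logic Network with integer weights has this form when each ground rule is supermodular and lies inside a neighborhood.

### 3.2 Schemes

DEFINITION 2 (SCHEME). *There is one machine for each neighborhood. The cover and the candidate pairs are public. Machine $i$ knows all data inside $C_i$, the map $M\mapsto\mathcal E(C_i,M)$ and, for a decomposable matcher, the function $f_i$. In each round, all machines simultaneously post $L$ bits each on a public board. The output is a function of the final board. Local computation is unlimited, and shared randomness is allowed.*

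A machine in this model is not confined to black-box runs. It may read its entire local model, and its messages reach every other machine. Schemes in which the machines output matches individually are covered by adding one round, provided $L\ge m$.

## 4. HARD INSTANCES

We now make Example 1 precise. Fix integers $r\ge1$, $c\ge1$, $w\ge2c$ and $2\le n\le r+1$.

### 4.1 Layers, Tables and the Cover

The candidate pairs form disjoint *layers* $D_1,\dots,D_r$ of $w$ pairs each. Let $K_t$ be the family of $c$-element subsets of $D_t$, and let $K_0=\{\emptyset\}$. An instance is given by *tables* $T_t:K_{t-1}\to K_t$ for $t=1,\dots,r$. Put

$$Z_0=\emptyset,\qquad Z_t=T_t(Z_{t-1}),\qquad Z=Z_1\cup\dots\cup Z_r.$$

Split the layers into $n-1$ nonempty consecutive groups of at most $\lceil r/(n-1)\rceil$ layers each. A group has at most $4rw/n$ pairs. We can thus realize the pairs of group $j$ inside a set $U_j$ of $O(\sqrt{rw/n})$ entities, with the sets $U_j$ disjoint. Put $U_j=\emptyset$ for $j\notin\{1,\dots,n-1\}$. Add *anchor* entities $a_1,\dots,a_n$ and let

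$$C_i=U_{i-2}\cup U_{i-1}\cup U_i\cup\{a_i\}.$$

If layer $t$ is in group $j$, its *owner* $o(t)$ is whichever of $j$ and $j+1$ has the parity of $t$. The neighborhood $C_{o(t)}$ then contains layer $t$ and, for $t\ge2$, layer $t-1$. Consecutive layers have different owners. The table $T_t$ is stored as an attribute of $a_{o(t)}$, so only machine $o(t)$ sees it.

### 4.2 The Matcher

Write $S_t=S\cap D_t$ and $S_0=\emptyset$. For $v\in D_1$, let $\psi_v(\emptyset)=\mathbf 1[v\in Z_1]$. For $t\ge2$, $v\in D_t$ and $A\subseteq D_{t-1}$, let

$$\psi_v(A)=\begin{cases}0&\text{if }|A|<c,\\ \mathbf 1[v\in T_t(A)]&\text{if }|A|=c,\\ 2(|A|-c)&\text{if }|A|>c.\end{cases}$$

Let $\lambda_t=(5w^2)^{r-t}$. On a set $C$ of entities, the score of $S\subseteq V(C)$ is

$$F_C(S)=\sum_{t=1}^r\lambda_t\sum_{v\in S_t}\Bigl(2\cdot\mathbf 1[a_{o(t)}\in C]\cdot\psi_v(S_{t-1})-1\Bigr).$$

As in the Markov Logic matcher of [15], each match has a cost, which support from related matches can outweigh. The score $F_{C_i}$ depends only on the tables owned by machine $i$.

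PROPOSITION 1. *For all tables, this matcher is supermodular, well-behaved, and decomposable with $\lceil r\log(5w^2)\rceil$-bit scores. Its global output is $Z$. Parallel* SMP *finds $Z$ in $r$ rounds with $rw$-bit messages.*

### 4.3 The Lower Bound

The next lemma concerns only the tables, so it applies to any matcher built from them.

LEMMA 1. *Suppose that $L\ge w$ and $\binom wc\ge200r^5L$. Choose all table entries independently and uniformly, and let the private input of each machine be the tables it owns. For any scheme with $R<r$ rounds, the probability that its output is a subset of $Z$ with more than $Rc$ pairs is at most $3/5$.*

Choosing $w$ and $c$ suitably gives our lower bound.

THEOREM 2. *Let $1\le h\le m/2$ and $L\ge m$, and suppose that*

$$r=\left\lfloor\frac{B(m,h)}{\log(800\,m^7L)}\right\rfloor\ge1.$$

*For every $2\le n\le r+1$, there is a family of instances with at most $m$ candidate pairs, at most $h$ matches, and $n$ neighborhoods of size $O(\sqrt{m/n})$, with the following properties.*

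1. *(Matcher) The matcher is well-behaved, supermodular, and decomposable with $\lceil3r\log m\rceil$-bit scores.*
2. *(Upper bound)* SMP *is complete after $r$ rounds.*
3. *(Lower bound) Suppose that a scheme with $L$-bit messages, on each instance and with probability at least $2/3$, returns a sound set of completeness at least $\alpha$. Then it uses at least $\alpha r$ rounds.*

**Consequences.** We note three special cases, each for $m$ large enough that $r\ge1$.

- For $h=\lfloor m/2\rfloor$ we have $B\ge m-1$ and $k^2n=O(m)$. Hence $\Omega(k^2n/\log L)$ rounds are needed.
- If in addition $n=r+1$, the neighborhoods have only $O(\sqrt{\log L})$ entities, yet $n-1$ rounds are needed.
- If $h\le m^{1-\varepsilon}$, then $B\ge\varepsilon h\log m$. For fixed $\varepsilon$ and polynomial $L$, no scheme can therefore guarantee more than a constant number of matches per round.

**Scope.** A neighborhood in these instances holds more than $L$ bits of data. This is unavoidable, since otherwise one round would suffice. The scores are also exponentially large. Appendix A removes the large weights for Datalog matchers and for matchers interleaved with transitive closure. We do not determine the round complexity of plain supermodular matchers with $O(\log m)$-bit scores.

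## 5. MESSAGE PASSING

We describe two schemes. Both take an integer $q\ge2$, which controls the message size, and a bound $1\le h\le m$ on the number of matches, where $m=|V|$. The choice $h=m$ is always valid. The schemes enumerate exponentially many sets; their purpose is to show that Theorem 2 cannot be strengthened.

### 5.1 Conditional Message Passing (CMP)

DEFINITION 3 (CONDITIONAL MESSAGE). *A conditional message of machine $i$ is a rule $A\Rightarrow p$ with $A\subseteq V(C_i)$ and $p\in\mathcal E(C_i,A)$. A set $S$ violates it if $A\subseteq S$ and $p\notin S$.*

For each pair $u$, let $\mathcal S_u$ be the family of sets $S\subseteq V\setminus\{u\}$ of size at most $h$ that violate no rule on the board. These are the answers without $u$ that have not yet been refuted. Every machine can compute $\mathcal S_u$ from the board.

---

**Algorithm 1** One round of CMP at machine $i$

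1. **for** each $u\in V$ **do**
2. &emsp; $\mathcal U\leftarrow\mathcal S_u$, and $s\leftarrow|\mathcal S_u|$
3. &emsp; **while** some conditional message of $i$ is violated by more than $s/(qh)$ sets of $\mathcal U$ **do**
4. &emsp;&emsp; select it, and delete from $\mathcal U$ the sets that violate it
5. post all selected messages

---

The output is the set of pairs derivable from $\emptyset$ by the posted rules.

THEOREM 3. *For a well-behaved matcher,* CMP *is sound after every round and uses messages of at most $2qm^3$ bits. If $|M^*|\le h$, its output after $\lfloor B/\log q\rfloor+1$ rounds is $M^*$.*

### 5.2 Bound Message Passing (BMP)

**Motivation.** SMP need not be complete, and neither need CMP. To find the global output of a decomposable matcher, we let machines send upper bounds on their scores. Put $W=2^b$. We run one copy of the scheme for $X=\emptyset$ and one for each $X=\{u\}$ with $u\in V$, all in parallel. Each copy estimates $\mathrm{OPT}_X=\max_{S\supseteq X}F(S)$.

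DEFINITION 4 (BOUND MESSAGE). *A bound message of machine $i$ for $X$ is a function $y(S)=y_0+\sum_{p\in S}y_p$, with integer coefficients in $[-2W,2W]$, such that $y(S)\ge f_i(S)$ for all $S\supseteq X$.*

**Passing bound messages.** Fix $X$, and let $\mathcal D=\{S:X\subseteq S\subseteq V,\ |S|\le h\}$. Let $\bar f_i$ be the pointwise minimum of $W$ and all bounds posted by machine $i$. Put $\bar F=\sum_i\bar f_i$ and

$$\Phi(\theta)=\sum_{S\in\mathcal D}\bigl(\bar F(S)-\theta\bigr)^+,\qquad\text{where }x^+=\max(x,0).$$

The scheme maintains a public integer $\theta_X$, initially $-W$.

---

**Algorithm 2** One round of BMP for $X$

1. $G(S)\leftarrow(\bar F(S)-\theta_X)^+$ for $S\in\mathcal D$, and $\phi\leftarrow\Phi(\theta_X)$
2. **if** $\phi=0$ **then** do nothing in this round
3. **for** each machine $i$ in parallel **do**
4. &emsp; $g\leftarrow\bar f_i$, and define $\mathrm{gain}_i(g)=\sum_{S\in\mathcal D}\min\bigl(\bar f_i(S)-g(S),\,G(S)\bigr)$
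5. &emsp; **while** some bound message $y$ has $\mathrm{gain}_i(\min(g,y))>\mathrm{gain}_i(g)+\phi/(qn)$ **do**
6. &emsp;&emsp; select $y$, and set $g\leftarrow\min(g,y)$
7. &emsp; post all selected bounds
8. update $\bar F$ and $\Phi$, and let $\theta_X$ be the least integer with $\Phi(\theta_X)\le\phi/q$

---

The output is $\{u\in V:\theta_{\{u\}}=\theta_\emptyset\}$.

THEOREM 4. *For a decomposable supermodular matcher with $b$-bit scores and $|\mathcal E(E)|\le h$,* BMP *outputs $\mathcal E(E)$ after*

$$\left\lfloor\frac{B+b+\log(n+1)}{\log q}\right\rfloor+1$$

*rounds, using messages of at most $qn(m+1)^2(b+3)$ bits.*

# APPENDIX

## A. MATCHERS WITHOUT LARGE WEIGHTS

Besides probabilistic matchers, [15] considers rule-based ones. It also suggests handling transitivity by taking a transitive closure after each iteration. In both settings a lower bound holds without large weights. Below, schemes must succeed with probability $2/3$ on every instance.

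PROPOSITION 2. *For all constants $\gamma\ge1$ and $0<\varepsilon<1$, there is a fixed negation-free Datalog matcher with two rules such that, for large $m$, finding its output on at most $m$ candidate pairs with $m^\gamma$-bit messages takes at least $\lfloor m^{1-\varepsilon}\rfloor$ rounds. Two neighborhoods suffice.*

**Proof.** Let $r=\lfloor m^{1-\varepsilon}\rfloor$, $w=\lfloor m/r\rfloor$ and $c=\lceil(\gamma+6)/\varepsilon\rceil$. For large $m$ we have $w\ge2c$ and $\binom wc\ge(w/c)^c\ge200m^{\gamma+5}$, so Lemma 1 applies. With $p,p_1,\dots,p_c$ standing for pairs of variables, the rules are

$$Match(p)\Leftarrow Seed(a,p),$$
$$Match(p)\Leftarrow Link(a,p_1,\dots,p_c,p),\ Match(p_1),\dots,Match(p_c).$$

The relation $Seed$ lists $Z_1$. The relation $Link$ lists the tuples with $p\in T_t(\{p_1,\dots,p_c\})$. In both, $a$ is the anchor of the owner, so only the owner sees the tuple. The only $c$-element subset of $Z_{t-1}$ is $Z_{t-1}$ itself. By induction on $t$, the least model is therefore $Z$, and Lemma 1 gives the bound. □

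PROPOSITION 3. *Let $m$, $L$ and $r$ be as in Theorem 2. There are instances with two neighborhoods, at most $3m$ candidate pairs, and a decomposable supermodular matcher with $O(\log m)$-bit scores, on which at least $r$ rounds are needed to find the least transitively closed $M$ with $\mathcal E(E,M)=M$.*

**Proof.** Use the parameters and tables from the proof of Theorem 2, with $n=2$. Give each $v$ in a layer its own three entities $x,x',y$, with candidate pairs $v=(x,y)$, $v'=(x',y)$ and $v''=(x,x')$. Each neighborhood consists of all these entities and its own anchor. Let $S'_t=\{v\in D_t:v'\in S\}$ and $S'_0=\emptyset$. The global score is

$$\sum_t\sum_{v\in S_t}\bigl(2\psi_v(S'_{t-1})-1\bigr)-(4w+1)\,|\{v:v'\in S\}|+|\{v:v''\in S\}|.$$

As before, a term $\psi_v$ is dropped when its anchor is absent. The score is supermodular by the argument of Appendix C.1, and it is decomposable with $\sum_i\max|f_i|=O(m^2)$.

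Adding an element raises $\psi_v$ by at most 2, so a pair $v'$ earns at most $4w$, which is less than its cost. Given evidence $M$, the matcher therefore returns $M$, all pairs $v''$, and the pairs $v\in D_t$ with $\psi_v(M'_{t-1})\ge1$. Transitivity turns $v$ and $v''$ into $v'$. By induction on $t$, the least closed set consists of all pairs $v''$ together with $v$ and $v'$ for $v\in Z$. This set determines $Z$, so Lemma 1 applies. □

## B. A BRIEF SURVEY OF RELATED BOUNDS

We compare our results with earlier ones and identify the ideas we borrow.

• *Parallel Submodular Minimization:* With polynomially many value queries per round, Chakrabarty, Chen and Khanna [6] proved that $\tilde\Omega(m^{1/3})$ rounds are needed, even for polynomially bounded values. Chakrabarty, Graur, Jiang and Sidford [7] proved $\Omega(m/\log m)$ using exponentially large values. Theirs is the closest lower bound to ours, and we share its use of layers with decreasing weights. Their functions have descriptions of $O(m\log m)$ bits, however, so a machine that knows one can simply post it. Theorem 2 survives full knowledge of each summand, and it holds for summands with only $O(\log L)$ variables. It also implies the bound of [7] up to a constant factor, because a round of value queries can be answered in one round of messages. In the other direction, Jiang's algorithm [13] uses $O(m\log m)$ rounds of queries.

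• *Pointer Chasing:* Lemma 1 is a layered, multi-party form of the pointer chasing bound of Nisan and Wigderson [14]. Its proof follows the usual information-theoretic induction, as in [1], and is included to cover partial outputs. Assadi, Chen and Khanna [1] embed a harder pointer problem in weighted cuts. They obtain an $\Omega(m^2/p^5)$ space bound for $p$-pass streaming on $m$ vertices, which says nothing once $m^2$ bits are available. Simulating a monotone computation by exponentially graded capacities goes back to Goldschlager, Shaw and Staples [12].

• *Distributed Optimization:* Algorithms for sums of local submodular or convex terms appear in [3, 8, 11]. They aim at running time, oracle calls or total communication. Braverman, Kol, Moran and Saxena [5] repeatedly discard a constant fraction of a public domain by using a separating halfspace. Our schemes also shrink a public domain, but by a factor $q$ per round. Assadi, Karpov and Zhang [2] trade communication for rounds in linear programming, with a round count proportional to the dimension. Theorems 3 and 4 have no such extra factor.

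• *Parallel Query Evaluation:* Beame, Koutris and Suciu [4] study rounds versus communication for conjunctive queries. Their multi-round lower bounds assume tuple-based messages. We allow arbitrary messages, but take the placement of the data to be fixed by the cover.

## C. PROOFS

### C.1 The Hard Matcher

**Proof of Proposition 1.**

*Supermodularity.* Each $\psi_v$ is nonnegative and increasing. For $t\ge2$ and distinct $x,y\in D_{t-1}\setminus A$, we check that

$$\psi_v(A\cup\{x,y\})+\psi_v(A)\ge\psi_v(A\cup\{x\})+\psi_v(A\cup\{y\}).$$

- If $|A|\le c-2$, the right side is 0.
- If $|A|=c-1$, the left side is 2 and the right side is at most 2.
- If $|A|=c$, the left side is at least 4 and the right side is 4.
- If $|A|>c$, the two sides are equal.

So $\psi_v$ is supermodular. The function $S\mapsto\mathbf 1[v\in S]\,\psi_v(S_{t-1})$ is then increasing and supermodular, since its mixed difference in $v$ and $x$ is an increment of $\psi_v$. Hence $F_C$ is supermodular. Moreover, for $C\subseteq C'$, the difference $F_{C'}-F_C$ is increasing on subsets of $V(C)$.

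*Well-behavedness.* We use Topkis's argument [16]. Evidence restricts the feasible sets to an interval $[I,J]$. Let $S$ be the output for $C$ on $[I,J]$, and let $S'$ be the output for $C'\supseteq C$ on $[I',J']$, where $I\subseteq I'$ and $J\subseteq J'$. Then $S\cap S'\in[I,J]$ and $S\cup S'\in[I',J']$, and

$$F_{C'}(S\cup S')-F_{C'}(S')\ge F_{C'}(S)-F_{C'}(S\cap S')\ge F_C(S)-F_C(S\cap S')\ge0.$$

Since $S'$ is the largest maximizer, $S\subseteq S'$. This proves all three monotonicity conditions. Also, $S$ is still the largest maximizer on $[S,J]$, so feeding it back changes nothing.

*Decomposition.* Let $g_t(S)=\sum_{v\in S_t}(2\psi_v(S_{t-1})-1)$, and let $f_i=\sum_{t:o(t)=i}\lambda_tg_t$. The values of $g_t$ lie in $[-w,4w^2-w]$. For $0\le t\le r$, with $\lambda_0=(5w^2)^r$,

$$4w^2\sum_{s>t}\lambda_s\le\frac{4w^2}{5w^2-1}\,\lambda_t<\lambda_t.\tag{1}$$

The case $t=0$ gives $\sum_i\max|f_i|\le(5w^2)^r$.

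*Global output.* Let $S\ne Z$, and let $t$ be the first layer in which they differ. Then $g_s(S)=g_s(Z)$ for $s<t$. Since $S_{t-1}=Z_{t-1}$,

$$g_t(S)=|S_t\cap Z_t|-|S_t\setminus Z_t|\le g_t(Z)-1.$$

By (1), the later layers cannot make up the loss of $\lambda_t$. So $Z$ is the unique maximizer.

*SMP.* By soundness, every run made by SMP returns a subset of $Z$. Suppose that $Z_{t-1}$ has been posted before round $t$, and let $S$ be the result of the run on $C_{o(t)}$ in that round. Then $S_{t-1}=Z_{t-1}$. Adding a pair of $Z_t\setminus S$ would raise the $t$-th term of the score by $\lambda_t$ and lower no other term. Hence $Z_t\subseteq S$. By induction, SMP has found $Z$ after $r$ rounds. □

### C.2 The Lower Bound

**Proof of Lemma 1.** By fixing the shared randomness, we may assume that the scheme is deterministic. Let $N=\binom wc$, and let $X_i$ denote the tables of machine $i$. The $X_i$ are independent.

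Extend the scheme to $r$ rounds with constant messages. In round $j$, let machine $o(j)$ also post $Z_j$, using $w\le L$ extra bits. It can do so because $Z_{j-1}$ is already on the board. Let $Y_j$ be the extended board after round $j$. Each machine posts at most $2rL$ bits in all. The inputs that produce a given value of $Y_j$ form a product set, so the $X_i$ remain independent given $Y_j$.

For a random variable $Q$ with values in some $K_t$, let $\Delta(Q\mid Y)$ be the total variation distance between its conditional law given $Y$ and the uniform law. This is a function of $Y$. For $0\le j<r$, put

$$\varepsilon_j=\mathbb E\,\Delta(Z_{j+1}\mid Y_j).$$

Then $\varepsilon_0=0$. We claim that, for $j+2\le r$,

$$\varepsilon_{j+1}\le\varepsilon_j+\sqrt{2rL/N}.\tag{2}$$

Let $i=o(j+2)$, and let $X_{-i}$ denote the inputs of the other machines. Write $Y_{j+1}=(Y_j,\mu,\nu)$, where $\mu$ is what machine $i$ posts in round $j+1$ and $\nu$ is what the others post. Since $o(j+1)\ne i$, the set $Z_{j+1}$ is part of $\nu$. Given $Y_j$, the pair $(X_i,\mu)$ is independent of $\nu$. This has two consequences:

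- The law of $T_{j+2}$ given $Y_{j+1}$ is its law given $(Y_j,\mu)$.
- The law of $Z_{j+1}$ given $(Y_j,\mu)$ is its law given $Y_j$.

For $A\in K_{j+1}$, let $\delta_A=\Delta(T_{j+2}(A)\mid Y_j,\mu)\in[0,1]$. The first consequence gives $\varepsilon_{j+1}=\mathbb E\,\delta_{Z_{j+1}}$. By the second, replacing $Z_{j+1}$ with a uniform element changes this expectation by at most $\varepsilon_j$. Hence

$$\varepsilon_{j+1}\le\varepsilon_j+\frac1N\sum_A\mathbb E\,\delta_A.$$

By Pinsker's inequality, Jensen's inequality, and the independence of the table entries,

$$\frac1N\sum_A\mathbb E\,\delta_A\le\sqrt{\frac1N\sum_AI\bigl(T_{j+2}(A);Y_j,\mu\bigr)}\le\sqrt{\frac{I(X_i;Y_j,\mu)}N}.$$

As $X_i$ and $X_{-i}$ are independent, $I(X_i;Y_j,\mu)\le I(X_i;Y_j,\mu\mid X_{-i})$. Given $X_{-i}$, the pair $(Y_j,\mu)$ is determined by the bits that machine $i$ has posted. The last mutual information is therefore at most $2rL$, which proves (2).

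By hypothesis, $\sqrt{2rL/N}\le1/(10r^2)$. So $\varepsilon_j\le1/(10r)$ for all $j<r$.

Let $\Pi$ be the final board of the original scheme. For $t>R$, it is a function of $Y_{t-1}$. By convexity of total variation distance, $\mathbb E\,\Delta(Z_t\mid\Pi)\le1/(10r)$.

Suppose that the output has a pair in a layer beyond $R$, and let $p$ be the first such pair. It is determined by $\Pi$. A uniform member of $K_t$ contains a given pair of $D_t$ with probability $c/w\le1/2$, so

$$\Pr[p\in Z\mid\Pi]\le\frac12+\sum_{t>R}\Delta(Z_t\mid\Pi).$$

Thus $p$ exists and belongs to $Z$ with probability at most $1/2+1/10$. Every subset of $Z$ with more than $Rc$ pairs has a pair beyond layer $R$, and the lemma follows. □

**Proof of Theorem 2.** Since $r\ge1$ and $B\le m$, we have $m\ge10$ and $r\le m$. Put $w=\lfloor m/r\rfloor$ and $c=\lfloor h/r\rfloor$. Then $2c\le w\le L$.

The function $\Psi(x,y)=(x+y)\log(x+y)-x\log x-y\log y$ is homogeneous of degree one and increasing in each argument. We use two standard entropy estimates: $B\le\Psi(h,m-h)$ for $h\le m/2$, and $2^{\Psi(x,y)}\le(x+y+1)\binom{x+y}x$ for integers $x,y\ge0$. Since $h/r<c+1$ and $(m-h)/r<w-c+1$, they give

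$$2^{B/r}\le2^{\Psi(c+1,\,w-c+1)}\le(w+3)\binom{w+2}{c+1}\le(w+3)(w+2)\binom wc\le4m^2\binom wc.$$

The third inequality uses $(c+1)(w-c+1)\ge w+1$. By the choice of $r$, we have $2^{B/r}\ge800m^7L$. Hence $\binom wc\ge200r^5L$, and in particular $c\ge1$.

Take the instances of Section 4 with these parameters. They have $rw\le m$ candidate pairs and $rc\le h$ matches. Parts 1 and 2 follow from Proposition 1, since $5w^2\le m^3$.

For part 3, suppose that $R<\alpha r$. A sound output of completeness at least $\alpha$ is a subset of $Z$ with more than $Rc$ pairs. Everything that a machine knows is determined by public data and its own tables. By Lemma 1, the scheme therefore succeeds with probability at most $3/5$ on a random instance, and hence on some fixed instance. □

### C.3 Conditional Message Passing

**Proof of Theorem 3.** If $A\subseteq M^*$, then $\mathcal E(C_i,A)\subseteq\mathcal E(C_i,M^*)\subseteq M^*$. So $M^*$ violates no conditional message. The output is therefore always a subset of $M^*$, and is sound.

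For each $u$, every selected rule deletes more than $s/(qh)$ of the $s$ sets. A machine thus selects at most $qh$ rules for each $u$. A rule takes at most $2m$ bits, which gives the message size.

List $M^*$ as $p_1,\dots,p_d$, with $d\le h$, in the order in which a sequential execution of SMP finds the pairs. For each $j$, some machine has a conditional message $A_j\Rightarrow p_j$ with $A_j\subseteq\{p_1,\dots,p_{j-1}\}$. Every set $S$ that does not contain $M^*$ violates one of these $d$ rules, namely the one for the first $p_j\notin S$.

Fix $u\in M^*$, and consider a round that starts with $|\mathcal S_u|=s$. A set that remains in $\mathcal S_u$ after the round belongs to the final family $\mathcal U$ of every machine. By the stopping condition, each rule $A_j\Rightarrow p_j$ is violated by at most $s/(qh)$ remaining sets. Every remaining set omits $u$, and so violates one of these rules. Hence at most $ds/(qh)\le s/q$ sets remain.

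Initially $|\mathcal S_u|\le2^B$, so $\mathcal S_u$ is empty after $\lfloor B/\log q\rfloor+1$ rounds. The output has at most $h$ pairs and violates no posted rule. If it omitted $u$, it would belong to $\mathcal S_u$. It therefore contains every $u\in M^*$. □

### C.4 Bound Message Passing

We use two classical facts [9, 10], stated here for supermodular functions. For an integer-valued supermodular $f$ on a ground set $\Omega$ with $f(\emptyset)=0$, let

$$\mathrm{Base}(f)=\Bigl\{z\in\mathbb Z^\Omega:\ \sum_{p\in S}z_p\ge f(S)\text{ for all }S\subseteq\Omega,\text{ with equality for }S=\Omega\Bigr\}.$$

First, some $z\in\mathrm{Base}(f)$ has $\sum_pz_p^+=\max_Sf(S)$. Second, $\mathrm{Base}(f+g)=\mathrm{Base}(f)+\mathrm{Base}(g)$ for any two such functions.

LEMMA 2. *For each $X$, there are bound messages $y^*_1,\dots,y^*_n$, one for each machine, such that $\sum_iy^*_i(S)\le\mathrm{OPT}_X$ for all $S\supseteq X$.*

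**Proof.** On $\Omega=V\setminus X$, let $f_i^X(S)=f_i(S\cup X)-f_i(X)$. The two facts give vectors $z_i\in\mathrm{Base}(f_i^X)$ whose sum $z$ satisfies $\sum_pz_p^+=\mathrm{OPT}_X-F(X)$. Put

$$y_i^*(S)=f_i(X)+\sum_{p\in S\setminus X}z_{i,p}.$$

For $S\supseteq X$ we have $y_i^*(S)\ge f_i(S)$ and $\sum_iy_i^*(S)\le\mathrm{OPT}_X$. Finally,

$$f_i^X(\{p\})\le z_{i,p}\le f_i^X(\Omega)-f_i^X(\Omega\setminus\{p\}).$$

Both ends are differences of two values of $f_i$, so $|z_{i,p}|\le2W$. □

**Proof of Theorem 4.** The gain of a machine lies in $[0,\phi]$, so it selects at most $qn$ bounds for each of the $m+1$ sets $X$. A bound has $m+1$ coefficients of at most $b+3$ bits. This gives the message size.

Fix $X$. We show that $\theta_X\le\mathrm{OPT}_X$ always holds. It holds initially. Consider a round with $\phi>0$. Let $\bar f_i,\bar F$ be the functions before the round, and $\bar f_i',\bar F'$ those after it. For $S\in\mathcal D$, put

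$$d_i(S)=\bar f_i(S)-\bar f_i'(S),\qquad e_i(S)=\bar f_i(S)-\min\bigl(\bar f_i'(S),y_i^*(S)\bigr),$$
$$\rho_i(S)=\min\bigl(e_i(S),G(S)\bigr)-\min\bigl(d_i(S),G(S)\bigr).$$

Then $e_i\ge d_i\ge0$ and $\rho_i\ge0$. Machine $i$ stopped although $y_i^*$ was available, so

$$\sum_{S\in\mathcal D}\rho_i(S)\le\frac\phi{qn}.\tag{3}$$

Fix $S\in\mathcal D$, and let $\Gamma=\bar F(S)-\mathrm{OPT}_X$. By Lemma 2, $\sum_ie_i(S)\ge\Gamma$. Since $\theta_X\le\mathrm{OPT}_X$, we also have $G(S)\ge\Gamma$. Therefore

$$\sum_i\min\bigl(e_i(S),G(S)\bigr)\ge\min\Bigl(\sum_ie_i(S),\,G(S)\Bigr)\ge\Gamma,$$

and so

$$\bar F'(S)-\mathrm{OPT}_X=\Gamma-\sum_id_i(S)\le\sum_i\rho_i(S).$$

The right side is nonnegative. Summing positive parts over $S$ and using (3), we find that the updated potential satisfies $\Phi(\mathrm{OPT}_X)\le\phi/q$. The least integer chosen in step 8 exists because $\mathcal D$ is nonempty, and it is at most $\mathrm{OPT}_X$. This proves the invariant.

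The value $\Phi(\theta_X)$ is a nonnegative integer. It starts at no more than $2^B(n+1)W$, and it shrinks by a factor of at least $q$ in each round until it is zero. It is therefore zero after the stated number of rounds. Since $\bar F\ge F$ on $\mathcal D$, we then have

$$\max_{S\in\mathcal D}F(S)\le\theta_X\le\mathrm{OPT}_X.$$

Let $H=\mathcal E(E)$. If $X\subseteq H$, then $H\in\mathcal D$, so $\theta_X=F(H)$. If $X=\{u\}$ with $u\notin H$, then no maximizer contains $u$, so $\theta_X<F(H)$. Hence the output is $H$. □

### C.5 The Main Result

**Proof of Theorem 1.** For the lower bounds, apply Theorem 2 with $n=2$ and $\alpha=1$; there is nothing to prove if $r=0$. On those instances SMP is complete, so both tasks require the output $Z$. Since $3r\log m\le3B/\gamma$, the scores have at most $\lceil3B/\gamma\rceil$ bits. Finally, $\log(800m^7L)=(1+O(1/\gamma))\log L$.

For the upper bound in task 1, apply Theorem 3 with $q=\lfloor L/(2m^3)\rfloor$. Here $|M^*|\le h$ by soundness. For task 2, apply Theorem 4 with $b=\lceil3B/\gamma\rceil\le m$ and $q=\lfloor L/(n(m+1)^2(b+3))\rfloor$. In both cases $m\ge2$ gives $q\ge m^{\gamma-8}$, that is, $\log q\ge(1-8/\gamma)\log L$. The stated bounds follow. □
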